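# EXACT MOMENT MATCHING WITH A LINEAR NUMBER OF RANDOM COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenarios matching $N$ prescribed moments of a probability distribution can be computed by column generation, with the columns found by random sampling. We ask how many columns this requires. It is shown that if each column is drawn with probability proportional to the amount by which its dual violation exceeds the mean violation, then the method stops with an exact positive cubature formula after $O(N)$ columns in expectation. The constant is absolute, though large. The bound holds for every distribution, every family of integrable moment functions containing the constant, and every choice of dual solutions, and its order is optimal. For any other power of the excess violation, and for the most violated column, the expected number of columns needed for exact matching is unbounded already for three moments, whenever the dual solution is a fixed function of the nodes and the moments. As a further consequence, the unmodified Monte Carlo column generation method of Mehrotra and Papp is shown to stop exactly after an expected $O(N)$ samples for polynomial moments of bounded degree under any log-concave density.

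## 1. Introduction

We consider the problem of replacing a probability measure $\mu$ on a set $\Xi$ by finitely many scenarios with the same prescribed moments. Let $u_\xi\in\mathbb R^N$, $N\ge2$, be the vector of the moment functions evaluated at $\xi$. A *moment matching formula* consists of nodes $\xi_k\in\Xi$ and weights $w_k\ge0$ satisfying

$$\sum_k w_k u_{\xi_k}=m\overset{\text{def}}{=}\int_\Xi u_\xi\,\mu(d\xi).\tag{1}$$

Throughout the paper the components of $u$ are integrable and linearly independent in $L_1(\mu)$, and the first of them is the constant $1$. Independence can always be arranged by discarding redundant components and a null set. The components need not be polynomials. Their span is denoted by $V$, and the subspace of functions with mean zero by $W$.

Mehrotra and Papp [15] solve (1) by column generation. Given a set $S$ of candidate nodes, they minimize a norm of the residual in (1) over the nonnegative weights on $S$. If the minimum is positive, the dual solution is used to find the next node. We shall use only the following property of dual solutions.

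**Definition 1** (certificate). *A* certificate *for a finite nonempty set $S\subseteq\Xi$ is a function $p\in V$ with $p\le0$ on $S$ and $\int p\,d\mu>0$. The value $p(\xi)$ is the* violation *at $\xi$.*

By Farkas' lemma, a certificate exists if and only if $S$ supports no moment matching formula. The Monte Carlo column generation (CG-MC) method of [15] samples from $\mu$ until it finds a point with positive violation, adds this point to $S$, and solves the linear program again.

The iteration bound in [15, Theorem 11] concerns a different algorithm, based on the ellipsoid method, and it is polynomial in $N$ and $\log(1/\varepsilon)$ for a tolerance $\varepsilon$. The sampling method behaved far better than this in their experiments. It never needed more than $1.3N$ columns, and the count hardly depended on $\varepsilon$ [15, Sections 5.1 and 5.8]. This suggests the question studied here: *can the columns be sampled so that $O(N)$ of them give an exact formula, whatever the distribution, and whichever dual solutions the solver returns?* The answer is yes, for the following sampling rule. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

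**Definition 2** (proportional sampling). *For a certificate $p$, let $\bar p=p-\int p\,d\mu$. The* proportional distribution *of $p$ is*

$$\mu_p(d\xi)=\frac{\bar p(\xi)^+\,\mu(d\xi)}{\int\bar p^{\,+}d\mu}.$$

The function $\bar p$ is negative on $S$, so it is a nonzero element of $W$. The denominator therefore equals $\|\bar p\|_1/2>0$.

The paper has three contributions. First, if each new node is drawn from $\mu_p$, then the expected number of nodes added until (1) has an exact solution is at most $10^6N$, with an exponential tail (Theorem 9). The bound involves no tolerance, no condition number, and no property of $\mu$. Second, CG-MC itself stops exactly after an expected $O(\kappa N)$ samples, where $\kappa$ is the largest squared ratio of the $L_2$ and $L_1$ norms on $W$, provided that $\kappa$ is finite (Theorem 11). This is $O(N)$ for polynomials of bounded degree under log-concave densities. Third, among the rules that sample in proportion to a power of $\bar p^{\,+}$, only the first power admits a bound in terms of $N$ alone (Theorem 12). These results concern the order of growth. They do not account for the constant $1.3$.

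The next section reviews earlier work. Section 3 proves the probabilistic estimate on which the upper bounds rest. Section 4 applies it to column generation and discusses how the columns can be sampled. The lower bounds are in Section 5.

## 2. Methods of finding moment matching nodes

### 2.1. Independent sampling.

Tchakaloff's theorem [19] and its extensions provide formulas with at most $N$ nodes. One way to find such a formula is to draw many independent points and solve (1) on all of them [9]. For symmetric distributions in general position about $2N$ points are needed, by Wendel's theorem [20]. Hayakawa, Lyons, and Oberhauser [10] show that $O(N/\alpha)$ samples from $\mu$ suffice, where $\alpha$ is the Tukey depth of $m$. They derive bounds linear in $N$ from moment comparison inequalities [10, 11]. These results do not cover CG-MC, which discards samples adaptively. A least squares construction is analyzed in [2].

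The best bound we know that holds for all $\mu$ and $V$ is due to Neumayer, Schäfer, and Ullrich [17]. They prove that $134N\log(4N/\delta)$ independent points from the Lewis density of $V$ support a formula with probability at least $1-\delta$, and they note that the logarithm is necessary for independent points. Theorem 9 removes the logarithm from the number of columns by choosing them adaptively. The saving is in the size of the linear program, as drawing one column may take several trial points; see Section 4.1.

### 2.2. Cutting plane methods.

Column generation is a cutting plane method for the dual problem. The best general methods need $O(N\log(NR/\varepsilon))$ cuts, where $R$ is a scale parameter [13], and they prescribe their own query points. Clarkson's sampling algorithms [7] are exact, but their bounds depend on the number of constraints, which here may be infinite. The estimates for random columns in [15, Lemma 14] and [16, Section 5.2] bound the work in a single iteration, in terms of a tolerance.

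### 2.3. Related techniques.

Sampling in proportion to a residual is familiar from low-rank approximation [8]. Arbitrary consistent hypotheses on adaptively generated data are studied by Block, Rakhlin, and Shetty [3], with bounds that depend on a smoothness parameter of the data. Our proof uses three known tools: Lewis' change of density [14], the measurement of $\ell_1$ norms by Cauchy combinations [12], and the PAC-Bayesian change of measure [5], in its martingale form [18]. The determinantal prior in Lemma 6 is a substitute for Ball's form of the Brascamp–Lieb inequality [1]. What is new is the test of Lemma 5, and its application to functions that are chosen only after the sample has been drawn.

## 3. Adaptive sequences of mean zero functions

In this section we show that a long sequence of functions in $W$ cannot remain nonpositive at the points sampled from the positive parts of their predecessors. Let $D=N-1$ be the dimension of $W$.

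**Definition 3** (adaptive sequence). *An* adaptive sequence *consists of a filtration $(\mathcal F_t)$, random functions $p_1,\dots,p_T\in W$ with $\|p_t\|_1=2$, and random points $\xi_1,\dots,\xi_T$ with the following properties. The function $p_t$ is $\mathcal F_{t-1}$-measurable. The point $\xi_t$ is $\mathcal F_t$-measurable, and given $\mathcal F_{t-1}$ its distribution is $p_t^+\mu$. An index $s$ is* revisited *if $p_t(\xi_s)>0$ for some $t$ with $s<t\le T$.*

Since $p_t$ has mean zero, $\int p_t^+d\mu=\int p_t^-d\mu=1$. We need the following choice of coordinates.

**Theorem 4** (Lewis [14]; see also [17, Proposition 2.1]). *There is a basis $e_1,\dots,e_D$ of $W$ such that, with $F=(\sum_i e_i^2)^{1/2}$,*

$$\int_{\{F>0\}}\frac{e_ie_j}{F}\,d\mu=\delta_{ij}.$$

All elements of $W$ vanish on $\{F=0\}$, and almost surely no $\xi_t$ lies there, so we ignore this set. Put $\nu=F\mu$ and $U=(e_1,\dots,e_D)^{\mathrm T}/F$. Then $U(x)$ is a unit vector, $\int UU^{\mathrm T}d\nu$ is the identity matrix, and $\nu$ has total mass $D$. We identify $z\in\mathbb R^D$ with the function $z(x)=F(x)\,z\cdot U(x)$ in $W$. The Euclidean norm of $z$ satisfies

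$$|z|^2=\int(z\cdot U)^2d\nu\le|z|\int|z\cdot U|\,d\nu=|z|\,\|z\|_1,$$

and consequently

$$|z(x)|\le\|z\|_1F(x).\tag{2}$$

In particular, $|p_t|\le2F$.

Fix an adaptive sequence and let $\Lambda=T/D$. For $0\le s\le T$ define

$$A_s=\sum_{t>s}p_t^+,\qquad B_s=\sum_{t>s}p_t^-,\qquad\sigma_s=\Lambda F+\sum_{t\le s}p_t^+ .$$

Thus $s$ is revisited exactly when $A_s(\xi_s)>0$. We detect this with the test function

$$f_s=\frac{\sigma_s}{\sigma_s+(B_s-A_s)^+}-\frac{\sigma_s}{\sigma_s+A_s+B_s}.\tag{3}$$

It takes values in $[0,1]$ and vanishes wherever $A_s$ does. The first lemma shows that on average the test is not small under the sampling distributions.

**Lemma 5.** *For every realization of the sequence,*

$$\sum_{s=1}^T\int f_s\,p_s^+\,d\mu\ge\frac T{54}-2D.$$

*Proof.* Let $R=\Lambda F+A_0+B_0$, so that $\int A_0\,d\mu=T$ and $\int R\,d\mu=3T$. Since $(B_s-A_s)^+\le B_s$ and $\sigma_s+A_s+B_s\le R$, we have

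$$f_s\ge\frac{\sigma_sA_s}{(\sigma_s+B_s)(\sigma_s+A_s+B_s)}\ge\frac{\sigma_sA_s}{R^2}.$$

Fix a point of $\Xi$, and write $a_t\le2F$ for the value of $p_t^+$ there. Then

$$\sum_sa_s\sigma_sA_s\ge\sum_{r\le s<t}a_ra_sa_t=\sum_{r\le s\le t}a_ra_sa_t-\sum_{r\le s}a_ra_s^2\ge\frac{A_0^3}6-2FA_0^2 .$$

Therefore $\sum_sf_sp_s^+\ge A_0^3/(6R^2)-2F$. By Hölder's inequality,

$$\int\frac{A_0^3}{R^2}\,d\mu\ge\frac{(\int A_0\,d\mu)^3}{(\int R\,d\mu)^2}=\frac T9 .$$

The assertion follows from $\int F\,d\mu=D$. □

It remains to compare these integrals with the sampled values. For a sequence of functions $f=(f_1,\dots,f_T)$ put

$$\Delta(f)=\sum_{s=1}^T\Big(\int f_s\,p_s^+\,d\mu-f_s(\xi_s)\Big).$$

For the test (3) this is not a martingale, because $f_s$ depends on functions chosen after $\xi_s$ was seen. However, a linear combination $\sum_{t>s}\theta_tp_t$ is the difference between the full sum, which is the same element of $W$ for all $s$, and a partial sum known before $\xi_s$ is drawn. Tests built from such combinations depend on the future through only $D$ real parameters.

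**Lemma 6.** *Let $\phi\colon\mathbb R\to[0,1]$ be $1$-Lipschitz. Let $\theta\in\mathbb R^T$ be either the all-ones vector or a vector of independent standard Cauchy variables, independent of the adaptive sequence. Define*

$$\phi_s(x)=\mathbb E_\theta\,\phi\Big(\frac{\sum_{t>s}\theta_tp_t(x)}{\sigma_s(x)}\Big).$$

*Let $r>0$ and $H=r+2D\log(3+3\Lambda)$. Then, with probability at least $1-e^{-r}$,*

$$\Delta(\phi_1,\dots,\phi_T)\le2D+\sqrt{TH/2}.$$

*Proof.* Put $y_s=\sum_{t\le s}\theta_tp_t$. For $z\in\mathbb R^D$, let $M(\theta,z)$ be the value of $\Delta$ on the functions $\phi((z-y_s)/\sigma_s)$, $s=1,\dots,T$. The quantity to be bounded is $\mathbb E_\theta M(\theta,y_T)$.

*Fixed parameters.* For fixed $\theta$ and $z$, the $s$th of these functions is $\mathcal F_{s-1}$-measurable. Hence $M(\theta,z)$ is a sum of martingale differences, each confined to a predictable interval of length one. Hoeffding's lemma gives

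$$\mathbb E\,e^{\eta M(\theta,z)}\le e^{\eta^2T/8}\qquad(\eta>0).\tag{4}$$

*Smoothing.* Let $g$ be an independent standard Gaussian vector in $\mathbb R^D$. Since $\sigma_s\ge\Lambda F$, we have

$$\mathbb E_g\frac{|g(x)|}{\sigma_s(x)}\le\frac{\mathbb E_g|g\cdot U(x)|}{\Lambda}\le\frac1\Lambda$$

at every point $x$. The sum $M$ consists of $T$ integrals against probability measures and $T$ point values, so for every realization of the sequence

$$\mathbb E_\theta M(\theta,y_T)\le\mathbb E_{\theta,g}M(\theta,y_T+g)+2D.\tag{5}$$

*A prior distribution for $z$.* For $\omega\in\Xi^D$ let $J(\omega)=|\det(U(\omega_1),\dots,U(\omega_D))|$. The integral form of the Cauchy–Binet formula gives $\int J^2d\nu^{\otimes D}=D!$. Draw $\omega$, independently of everything else, from the probability measure $J^2\nu^{\otimes D}/D!$.

If $\omega_j$ is fixed, the same formula in the orthogonal complement of $U(\omega_j)$ shows that $J^2$ has integral $(D-1)!$ over the other points. Thus each $\omega_j$ has distribution $\nu/D$. Also $\mathbb E J^{-2}\le D^D/D!\le e^D$, so Jensen's inequality gives $\mathbb E\log(1/J)\le D/2$. By a linear change of variables,

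$$q_\omega(z)=J(\omega)\prod_{j=1}^D\frac1{\pi\,\big(1+(z\cdot U(\omega_j))^2\big)}$$

is a probability density on $\mathbb R^D$.

Let $P$ be the distribution of $(\theta,\omega,z)$ in which $z$ has conditional density $q_\omega$. It does not depend on the adaptive sequence. For a given realization of the sequence, let $P'$ be the distribution of $(\theta,\omega,y_T+g)$.

*Relative entropy.* The entropy of $g$ is $\frac D2\log(2\pi e)$. Using the two properties of $\omega$ just proved, we obtain

$$\mathrm{KL}(P'\|P)\le-\frac D2\log(2\pi e)+\frac D2+D\log\pi+\int\mathbb E\log\Big(1+\Big(\frac{y_T(x)}{F(x)}+G\Big)^2\Big)\nu(dx),\tag{6}$$

where $G$ is a standard normal variable independent of $\theta$. The first three terms add up to $\frac D2\log\frac\pi2\le2D\log\frac32$.

Let $b=(A_0(x)+B_0(x))/F(x)$. If $\theta$ is the all-ones vector, then $|y_T(x)/F(x)|\le b$, and the expectation in (6) is at most $\log(2+b^2)$ by Jensen's inequality. In the Cauchy case $y_T(x)/F(x)$ has the distribution of $bZ$, with $Z$ standard Cauchy. Poisson's formula for the function $\log|\zeta+i|^2$ on the upper half-plane gives

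$$\mathbb E_Z\log\big(1+(bZ+G)^2\big)=\log\big((1+b)^2+G^2\big),$$

whose mean is at most $\log((1+b)^2+1)$. In both cases the expectation in (6) is at most $2\log(2+b)$.

The measure $\nu$ has mass $D$, and $\int b\,d\nu=2T$. By concavity, the integral in (6) is at most $2D\log(2+2\Lambda)$. Hence, for every realization,

$$\mathrm{KL}(P'\|P)\le2D\log(3+3\Lambda).\tag{7}$$

*Change of measure.* Take $\eta=\sqrt{8H/T}$. By (4), Fubini's theorem, and Markov's inequality, with probability at least $1-e^{-r}$ the sequence satisfies $\mathbb E_Pe^{\eta M}\le e^{\eta^2T/8+r}$. On this event the Donsker–Varadhan inequality and (7) give

$$\eta\,\mathbb E_{P'}M\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^{\eta M}\le H+\frac{\eta^2T}8 .$$

Thus $\mathbb E_{P'}M\le\sqrt{TH/2}$, and (5) completes the proof. □

Each of the two terms in (3) is a test of this kind.

**Theorem 7.** *In every adaptive sequence of length $T\ge10^6D$, at least $T/200$ indices are revisited with probability at least $1-2e^{-T/10^5}$.*

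*Proof.* Apply Lemma 6 with the all-ones vector and $\phi(v)=1/(1+v^-)$. The resulting function $\phi_s$ is the first term of (3).

Apply it again with Cauchy coefficients and $\phi(v)=1-1/(1+v^2)$. Here $\sum_{t>s}\theta_tp_t(x)$ is distributed as $(A_s(x)+B_s(x))Z$, and $\mathbb E(1+c^2Z^2)^{-1}=(1+c)^{-1}$ for $c\ge0$. The resulting function is therefore $1-\sigma_s/(\sigma_s+A_s+B_s)$.

The two functions add up to $f_s+1$, and $\Delta$ vanishes on constants. With probability at least $1-2e^{-r}$ we thus have $\Delta(f)\le4D+\sqrt{2TH}$. On this event Lemma 5 shows that the number of revisited indices is at least

$$\sum_sf_s(\xi_s)\ge\frac T{54}-6D-\sqrt{2TH}.$$

Take $r=T/10^5$. For $\Lambda\ge10^6$ we have $\log(3+3\Lambda)/\Lambda<1.5\cdot10^{-5}$, so $2H/T<8\cdot10^{-5}$. The right-hand side is then at least $(1/54-6\cdot10^{-6}-0.009)\,T>T/200$. □

## 4. Column generation with proportional sampling

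The method is stated as Algorithm 1. It has no tolerance parameter.

```
Algorithm 1: Column generation with proportional sampling

1  initialize S                          /* any finite nonempty set */
2  while (1) has no nonnegative solution on S do
3      take any certificate p for S      /* e.g., a dual optimum    */
4      draw ξ from μ_p                   /* oracle                  */
5      S ← S ∪ {ξ}
6  end while
7  return a basic nonnegative solution of (1) on S
```

The returned formula has at most $N$ positive weights. The choice in line 3 may be randomized, and it may depend measurably on the entire history. In particular, the norm in the auxiliary problem and the solver's handling of degeneracy play no role.

We first prove a statement that also covers inexact oracles.

**Lemma 8.** *Consider a method that starts from a finite nonempty set $S$, never deletes a node, and stops as soon as $S$ supports a moment matching formula. In each round it takes a certificate $p$ for $S$ and draws a point $\xi$. The point is added to $S$ if $\bar p(\xi)>0$, and possibly also otherwise.*

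*Suppose that, for a constant $0<\beta\le1$, the conditional distribution $Q$ of $\xi$ in each round satisfies*

$$Q\ge\beta\,h\,\mu_p,\qquad0\le h\le1,\qquad\int h\,d\mu_p\ge0.999,$$

*where the function $h$ may depend on the history. Then the number $\tau$ of rounds satisfies $\mathbb E\tau\le10^6N/\beta$. If $\beta=1$, then also $\mathbb P(\tau\ge T)\le3e^{-T/10^5}$ for every integer $T\ge10^6N$.*

*Proof.* We may generate each round as follows. Toss an independent coin with probability $\beta$ of heads. On heads, draw $\zeta$ from $\mu_p$ and *mark* it with probability $h(\zeta)$. If a point is marked, set $\xi=\zeta$. In all other cases draw $\xi$ from the normalization of $Q-\beta h\mu_p$. This gives $\xi$ the distribution $Q$. After the method stops, continue with dummy rounds that use a fixed nonzero $\bar p\in W$ and $h=1$.

In the round of the $t$th head, let $p_t=2\bar p/\|\bar p\|_1$, and let $\zeta_t$ be the point drawn from $\mu_p$. Let $\mathcal F_{t-1}$ contain the history up to the moment before $\zeta_t$ is drawn. Then $(p_t,\zeta_t)_{t\le T}$ is an adaptive sequence for every $T$.

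Let $X$ be the number of unmarked points among $\zeta_1,\dots,\zeta_T$. Each is unmarked with conditional probability at most $0.001$. Hence $\mathbb E5^X\le1.004^T$, and

$$\mathbb P(X\ge T/200)\le1.004^T\,5^{-T/200}\le e^{-T/250}.$$

Let $\tau'$ be the number of heads before the method stops, and suppose that $\tau'\ge T$. Every marked $\zeta_s$ with $s\le T$ has then become a node, so $p_t(\zeta_s)<0$ for $s<t\le T$. Only unmarked points can be revisited. Theorem 7 therefore gives

$$\mathbb P(\tau'\ge T)\le2e^{-T/10^5}+e^{-T/250}\le3e^{-T/10^5}\qquad(T\ge10^6D).$$

Summing over $T$, we get $\mathbb E\tau'\le10^6D+3\cdot10^5e^{-10}\le10^6N$. Whether a round is a dummy round is decided before its coin is tossed, so $\mathbb E\tau'=\beta\,\mathbb E\tau$. If $\beta=1$, then $\tau'=\tau$. □

**Theorem 9** (linear number of columns). *For every $\mu$ and $V$ as in Section 1, every initial set, and every choice of certificates, Algorithm 1 stops almost surely with an exact moment matching formula. The number $\tau$ of columns it generates satisfies*

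$$\mathbb E\tau\le10^6N,\qquad\mathbb P(\tau\ge T)\le3e^{-T/10^5}\quad\text{for every integer }T\ge10^6N.$$

*Proof.* Apply Lemma 8 with $Q=\mu_p$, $\beta=1$, and $h=1$. □

### 4.1. Column generation oracles.

Exact sampling from $\mu_p$ is not necessary. We consider two oracles that need neither the maximum of $p$ nor the normalizing constant of $\mu_p$.

**4.1.1. *Resampling.*** Let $\rho$ be a probability density with respect to $\mu$, and suppose that

$$|q(x)|\le\Gamma\,\|q\|_1\,\rho(x)\qquad\text{for all }q\in W,\ x\in\Xi.\tag{8}$$

The resampling oracle draws $k$ independent trial points from $\rho\mu$ and selects one of them with probability proportional to $\bar p^{\,+}/\rho$. If all these weights vanish, it returns the first point.

**Proposition 10.** *If (8) holds and $k=\lceil2\Gamma\rceil$, then Algorithm 1 with the resampling oracle stops exactly after an expected $O(N)$ columns and $O(\Gamma N)$ trial points. The constants are absolute.*

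*Proof.* Let $a$ be the density of $\mu_p$. Then $a/\rho\le2\Gamma$, and $a/\rho$ has mean one under $\rho\mu$. By Jensen's inequality, the selected point has distribution at least

$$k\,a(x)\,\mathbb E\Big[\Big(\frac{a(x)}{\rho(x)}+\sum_{j=2}^k\frac{a(x_j)}{\rho(x_j)}\Big)^{-1}\Big]\mu(dx)\ \ge\ \frac{k}{2\Gamma+k-1}\,\mu_p(dx)\ \ge\ \frac12\,\mu_p(dx).$$

Lemma 8 applies with $\beta=1/2$ and $h=1$. □

By (2), the Lewis density $\rho=F/D$ always satisfies (8) with $\Gamma=N-1$. When this density can be sampled and evaluated, $O(N^2)$ trial points suffice.

For $\rho=1$ one may take $\Gamma=\sup_x\sum_i\varphi_i(x)^2$, where $(\varphi_i)$ is an orthonormal basis of $V$. Indeed, $\|q\|_\infty^2\le\Gamma\|q\|_2^2\le\Gamma\|q\|_\infty\|q\|_1$. Suppose that $\mu$ is uniform on a cube and $V$ is spanned by a set of monomials closed under taking divisors. Then $\Gamma\le N^2$ for the Legendre basis [6]. In this case uniform trial points give an exact formula from $O(N)$ columns and $O(N^3)$ trials, in every dimension and degree.

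**4.1.2. *Monte Carlo column generation.*** We now return to CG-MC, which samples from $\mu$ and accepts the first point with $p(\xi)>0$.

**Theorem 11.** *Suppose that*

$$\kappa=\sup_{0\ne q\in W}\frac{\|q\|_2^2}{\|q\|_1^2}$$

*is finite. For every finite nonempty initial set and every choice of certificates, CG-MC stops with an exact formula after an expected $O(\kappa N)$ samples, counting both the accepted and the rejected ones. In particular, if $\mu$ has a log-concave density on $\mathbb R^n$ and $V$ consists of polynomials of degree at most $d$, then the expected numbers of samples and of columns are $O(C^dN)$. All constants are absolute.*

*Proof.* Regard each sample as a round, so that $Q=\mu$. A point with $\bar p(\xi)>0$ has $p(\xi)>0$ and is accepted. The density $a$ of $\mu_p$ satisfies $\int a^2d\mu\le4\kappa$. Put $L=1000\kappa$, $\beta=1/L$, and $h=\min(1,L/a)$. Then $\beta ha\le1$, and

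$$1-\int h\,d\mu_p=\int(a-L)^+d\mu\le\frac1{4L}\int a^2d\mu\le0.001 .$$

Lemma 8 gives the first assertion. The second follows from a theorem of Carbery and Wright [4, Theorem 7]: there is an absolute constant $C_0$ such that $\|q\|_2\le C_0^d\|q\|_1$ for every polynomial $q$ of degree at most $d$ and every log-concave probability density, in every dimension. □

## 5. Worst-case examples

### 5.1. The order of the bound.

Let $\mu$ be uniform on a set $\Xi$ of $N$ real numbers, and match the moments of orders $0,\dots,N-1$. The Vandermonde matrix is nonsingular, so every formula uses all $N$ points. Starting from one node, any method must add $N-1$ more. Thus Theorem 9 is optimal up to its constant.

This is also the coupon collector example of [17]. Under any fixed sampling distribution on $\Xi$, at least $N/2$ points have probability at most $2/N$. The expected number of independent samples needed to find all of them is at least $\frac N2\log\frac N2$.

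### 5.2. Other powers of the violation.

For $0<\gamma<\infty$, the *oracle of exponent $\gamma$* samples with density proportional to $(\bar p^{\,+})^\gamma$ with respect to $\mu$. The oracle of exponent $0$ samples from $\mu$ conditioned on $\bar p>0$. The oracle of exponent $\infty$ returns a maximizer of $p$ on $\Xi$, as in the global optimization approach of [15, Section 4.1.1].

**Theorem 12.** *Fix a rule that determines the certificate from $m$ and the list of current nodes. Use either the CG-MC oracle or the oracle of exponent $\gamma\in[0,\infty]$, $\gamma\ne1$, and match the three moment functions $1,x_1,x_2$ exactly. For every positive integer $L$ there are a probability measure with finite support $\Xi\subset\mathbb R^2$ and two initial nodes for which at least $L$ columns are generated with probability at least $1/2$.*

*Proof.* The measure will have mean zero, so $m=(1,0,0)^{\mathrm T}$. We construct points

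$$v_0=(1,0),\qquad v_k=3^{-k}(-1,\delta_k)\quad(k=1,\dots,L+1),$$

with $1=\delta_1>\delta_2>\dots>0$. The initial nodes are $v_0$ and $v_1$.

Suppose that $v_0,\dots,v_j$ have been chosen. Their convex hull does not contain the origin, so the rule returns a certificate $p_j$. The function $\bar p_j$ is linear, and it is negative at $v_0$ and $v_j$. After multiplication by a positive constant, which affects none of the oracles, it has the form

$$\bar p_j(x)=-s_jx_1-x_2,\qquad0<s_j<\delta_j .$$

Set $\delta_{j+1}=s_j/2$. When the construction is complete, we have

$$3^{-k}s_j/2\le\bar p_j(v_k)\le3^{-k}s_j\qquad(k>j).\tag{9}$$

Add one more point $v_*=(0,-r)$ with $r>0$, so that $\bar p_j(v_*)=r$. For $\eta>0$, give the points masses proportional to

$$v_k:\ \eta^k\quad(k\ge1),\qquad v_0:\ \sum_{k\ge1}(\eta/3)^k,\qquad v_*:\ \frac cr,\qquad\text{where }c=\sum_{k\ge1}(\eta/3)^k\delta_k$$

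and the sums run up to $L+1$. The resulting probability measure has mean zero and is not supported on a line. The certificates $p_j$ do not depend on $\eta$ or $r$.

Let $\gamma<\infty$, and suppose that the current nodes are $v_0,\dots,v_j$. The oracle selects $v_k$, $k>j$, with weight $\eta^k\bar p_j(v_k)^\gamma$, and it selects $v_*$ with weight $c\,r^{\gamma-1}$. First choose $\eta$ so small that, for every $j\le L$, the point $v_{j+1}$ carries at least a fraction $1-1/(4L)$ of the weight of the points $v_k$. Then choose $r$ large if $\gamma<1$, and small if $\gamma>1$, so that $v_*$ has probability at most $1/(4L)$ for every $j\le L$. With probability at least $1/2$, the method adds $v_2,\dots,v_{L+1}$ in this order.

On $\Xi$ the functions $p_j$ and $\bar p_j$ are positive at the same points, so the case $\gamma=0$ also covers CG-MC. For $\gamma=\infty$ and small $r$, the bounds (9) show that $v_{j+1}$ is the unique maximizer of $p_j$, and the same $L$ points are added. □

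The example shows why the first power is special. Multiplying the vector $v_*$ by a constant and dividing its mass by the same constant keeps the mean at zero. Only for $\gamma=1$ does this leave its chance of being selected unchanged.

## 6. Conclusion

When columns are drawn in proportion to their excess violation, the expected number of columns needed for exact moment matching is at most a constant times the number of moments. This holds for all distributions and all dual solutions. It fails for uniform acceptance and for the most violated column. For polynomials of bounded degree under log-concave densities, uniform acceptance also achieves the linear order. There the linear growth and the insensitivity to the tolerance observed in [15] are consequences of Theorem 11.

Our bounds count columns and samples in exact arithmetic. They say nothing about simplex pivots or bit complexity, and we have made no numerical comparison of the oracles.

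Two questions remain open. The first is the best constant in Theorem 9, since the value $10^6$ comes from estimates chosen for simplicity. The second is whether CG-MC needs only a linear number of columns on a cube of fixed dimension as the degree grows. In that regime $\kappa$ is unbounded, so Theorem 11 does not give a linear bound, although Proposition 10 gives one for the resampling oracle.
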